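\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\wP}{\widehat P}
\newcommand{\wU}{\widetilde U}
\newcommand{\cP}{\mathcal P}
\newcommand{\x}{\mathbf x}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal segmentation of long aligned sequences into independent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the points of independence of a discrete random vector of length $N$ from $n$ independent copies. De Castro and Leonardi proved that a penalized likelihood estimator is strongly consistent for a fixed law on finite alphabets. We give an estimator whose guarantee holds for every $n$ and $N$, countable alphabets and blocks of any length. Suppose that each block has at most $S$ configurations, and that the dependence across each of its inner points is at least $\delta$ in Chernoff information, with $\delta$ below a universal constant. We prove that the threshold for exact recovery is
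\[
n\delta\;\asymp\;\log N+S^{1/2}\bigl(\min\{S,n\}\log N\bigr)^{1/4},
\]
and that it is $n\delta\sim\log N$ when $4\le S=o(\log N/\log\log N)$. The estimator attains both thresholds without knowing $S$ or $\delta$, is strongly consistent for every fixed law, and runs in time linear in $N$. We also determine the sharp threshold of the original estimator for blocks of bounded length with probabilities bounded below. Even with the best penalty weight, it is strictly larger once blocks of length three are allowed.
\end{abstract}

\section{Introduction}

Alignments of biological sequences usually have many more columns than rows. One way to reduce their dimension is to cut them into independent segments and model each segment separately. A segment may be long and yet display few different words, as happens with haplotypes. It is therefore useful to know how many rows are needed to find the segments, in terms of the length of the alignment and the diversity within a segment.

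Let $\vec X=(X_1,\dots,X_N)$ take values in $A_1\times\dots\times A_N$. A half-integer $u$ between $1$ and $N$ is a \emph{point of independence} if the coordinates to its left are independent of those to its right. The goal is to recover the set $U^*$ of all such points from $n$ independent copies of $\vec X$. De Castro and Leonardi \cite[Theorem~2.3]{CL} showed that a penalized maximum likelihood estimator equals $U^*$ eventually almost surely; see also the journal version \cite{CLCHL}. In that theorem the alphabets are finite, the law is fixed, and there is no bound on the required sample size.

Our main result is a finite sample guarantee, with matching lower bounds, in which all the parameters are free. It concerns a new estimator, which examines all the windows around each point. It gives strong consistency for any $N=e^{o(n)}$ when the strength and the complexity of the dependence are fixed, and it allows blocks with nearly $n^{3/2}$ configurations when $N$ is polynomial in $n$. For blocks with few configurations the leading constant is optimal. A further theorem extends the analysis of the original estimator to growing $N$ and finds exactly how much it loses. On the computational side, the new estimator takes $O(Nn^2\log n)$ operations, whereas the dynamic program of \cite{CL} is quadratic in $N$.

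Leonardi et al.\ \cite{LLRSS} extended consistency in fixed dimension to continuous variables and dependent rows, using distribution functions. Non-asymptotic results for Gaussian blocks are in \cite{DG}. Technically, the closest work is on distribution testing. At constant error probability, the Hellinger rate for comparing two laws on $S$ points is due to \cite{DK,DKW}; it is our rate with $\log N$ replaced by a constant. The optimal dependence on the error probability in total variation is due to \cite{DGKPP}. Independence testing in Hellinger distance and mutual information is treated in \cite{SST}; see also \cite{QC}. Those independence bounds depend on the numbers of rows and columns of a contingency table. They can be smaller than ours for full square tables, but a law with $S$ words may have $S$ rows and $S$ columns. Our two main lemmas depend only on the words of the joint law. Lemma~\ref{table} bounds the tail of the likelihood ratio through the number of occupied cells, with no factor depending on $n$. Lemma~\ref{power} compares two laws at any confidence level when only one of them is concentrated on few points.

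Section~\ref{secdefs} defines the estimator and states the results, and Section~\ref{secalg} explains how to compute it. The proofs are in Section~\ref{secproofs}, and Section~\ref{secex} contains examples.

\section{Likelihood ratios and model selection}\label{secdefs}

Throughout, $N\ge2$ and the alphabets are subsets of the integers, possibly infinite. Write $r\!:\!s=\{r,\dots,s\}$ and $J=\{\frac32,\dots,N-\frac12\}$. A set $U\subset J$ cuts $1\!:\!N$ into a family $B(U)$ of intervals. The members of $B(U^*)$ are the \emph{true blocks}.

A \emph{window around} $u\in J$ is an interval $I=r\!:\!s$ with $r<u<s$. Its parts to the left and to the right of $u$ are $I^-$ and $I^+$. For a law $\nu$ on $A^I=\prod_{i\in I}A_i$, let $\nu^\times$ be the product of its marginals on $I^-$ and $I^+$. We denote the law of $\vec X$ by $P$, its marginal on $I$ by $P_I$, and the Kullback--Leibler divergence by $D$.

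We observe independent rows $\x^{(1)},\dots,\x^{(n)}$ with law $P$. Let $\wP_I$ be their empirical law on $I$, let $k(I)$ be the number of distinct words observed on $I$, and put $Q(I)=n\sum_a\wP_I(a)\log\wP_I(a)$. The log-likelihood lost by cutting $I$ at $u$ is
\[
G(u,I)=Q(I)-Q(I^-)-Q(I^+)=nD(\wP_I\|\wP_I^\times).
\]
We measure the dependence across $u$ by
\[
d(u,I)=\inf_\nu\,\max\{D(\nu\|P_I),\,D(\nu\|\nu^\times)\}.
\]
This is the Chernoff information between $P_I$ and the set of product laws. By Lemma~\ref{hell} below, $\min\{d(u,I),1\}$ is within constant factors of the squared Hellinger distance between $P_I$ and $P_I^\times$.

\begin{definition}
For an integer $S\ge2$ and $\delta>0$, let $\cP(N,S,\delta)$ be the class of laws with the following property. Every $u\in J\setminus U^*$ has a window $I$ and a set $W\subset A^I$ such that
\[
d(u,I)\ge\delta,\qquad |W|\le S,\qquad P_I(W)\ge1-\delta/12 .
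\]
Let $\cP_0(N,S,\delta)$ be the subclass obtained by requiring $P_I(W)=1$.
\end{definition}

The window may be the whole true block containing $u$, which gives the setting of the abstract. It may also be much shorter.

Besides $G$, the estimator uses two statistics that compare intact rows with rows recombined at $u$. Draw independent Poisson variables $M,M'$ with mean $m=n/6$, independently of the data. If $M+2M'\le n$, define for $a\in A^I$
\[
Y(a)=\#\{i\le M:\x^{(i)}_I=a\},\qquad
Y'(a)=\#\{j\le M':(\x^{(M+2j-1)}_{I^-},\x^{(M+2j)}_{I^+})=a\}.
\]
Put $Z=Y+Y'$, $K=\#\{a:Z(a)\ge1\}$ and
\begin{equation}\label{TF}
T=\sum_{a:Z(a)\ge1}\Bigl[\frac{(Y(a)-Y'(a))^2}{Z(a)}-1\Bigr],\qquad
F=\sum_{a:Z(a)=1}\bigl(Y'(a)-Y(a)\bigr).
\end{equation}
Recombination is a standard way to sample from $P_I^\times$, and $T$ is the statistic of Chan et al.\ \cite{CDVV}. The statistic $F$ detects the creation of many rare words by recombination. Its use of singletons follows Good's estimate of the missing mass \cite{Good}.

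\begin{definition}\label{defest}
Given $\beta\in(0,\frac12]$, let
\[
t=\log(N/\beta),\qquad \tau(k)=t+20k\log(k+t).
\]
Discard $u\in J$ if some window $I$ around $u$ satisfies one of
\begin{itemize}
\item[\bf(R1)] $G(u,I)>\tau(k(I))$;
\item[\bf(R2)] $T>2\sqrt{3Kt}+6t$;
\item[\bf(R3)] $F>\sqrt{6Kt}$.
\end{itemize}
If $M+2M'>n$, only (R1) is used. The estimator $\wU$ is the set of points that are not discarded.
\end{definition}

The only input to be chosen is $\beta$. To state the main result, let
\[
\psi(n,S,t)=t+S^{1/2}\bigl(t\min\{S,n\}\bigr)^{1/4}.
\]

\begin{theorem}\label{main}
There is a universal constant $C$ such that $\P(\wU\ne U^*)\le\beta$ in each of the following cases:
\begin{itemize}
\item[(a)] $P\in\cP(N,S,\delta)$, $\delta\le1$ and $n\delta\ge C\,\psi(n,S,t)$;
\item[(b)] $P\in\cP_0(N,S,\delta)$ and $n\delta>t+20S\log(S+t)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{strong}
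Take $\beta=n^{-2}$. Let $P$, $N$, $S$ and $\delta$ depend on $n$, and suppose that (a) or (b) holds for all large $n$. Then $\wU=U^*$ eventually almost surely. This applies to every fixed law on countable alphabets. It also applies to $P\in\cP(N,S,\delta)$ when $\delta\le1$ is fixed, $\log N=o(n)$ and $S^2\log(nN)=o(n^3)$.
\end{corollary}

\begin{remark}
The auxiliary randomness can be removed. Discard $u$ when the conditional probability of discarding it, given the data, exceeds $\frac12$. By Markov's inequality the error bound at most doubles.
\end{remark}

Let $\mathcal R(n,N,S,\delta)$ be the infimum, over all possibly randomized estimators, of the largest probability of error on $\cP_0(N,S,\delta)$, with $A_i=\mathbb Z$. These estimators may know $S$ and $\delta$.

\begin{theorem}\label{lower}
There is a universal constant $c_0>0$ such that the following hold for $\delta\le c_0$.
\begin{itemize}
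\item[(a)] If $t\ge8$ and $n\delta\le c_0\,\psi(n,S,t)$, then
$\mathcal R\ge1-\exp(-\sqrt{N\beta}/24)>\beta$.
\item[(b)] If $S\ge4$, then
$\mathcal R\ge1-\exp\bigl(-\frac N6\,e^{-n\delta-46\sqrt{n\delta}}\bigr)$.
\end{itemize}
\end{theorem}

Thus, for $\delta\le c_0$ and $t\ge8$, the number of rows needed for error probability $\beta$ is, up to universal factors,
\[
\frac t\delta+\min\Bigl\{\frac{S^{3/4}t^{1/4}}{\delta},\;\frac{S^{2/3}t^{1/3}}{\delta^{4/3}}\Bigr\}.
\]
The two parts (b) identify the constant. Suppose that $N\to\infty$, $\delta\le c_0$ and $4\le S=o(\log N/\log\log N)$. If $n\delta\ge(1+\eps)\log N$, the error probability of $\wU$ with $\beta=1/\log N$ tends to $0$. If $n\delta\le(1-\eps)\log N$, then $\mathcal R\to1$.

Our last result concerns the estimator of \cite{CL} with the parameter count as penalty. When all the alphabets have $q\ge2$ letters, it is
\[
\hat U_\lambda\in\underset{U\subset J}{\arg\max}\sum_{I\in B(U)}\bigl[Q(I)-\lambda(q^{|I|}-1)\bigr],
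\]
with $\lambda=c\log n$. We allow any weight $\lambda>0$. Fix $L\ge2$ and $0<p_*<q^{-L}$. Let $\mathcal Q(N,\delta)$ be the class of laws for which every true block $I$ satisfies $|I|\le L$, $\min_aP_I(a)\ge p_*$, and $d(u,I)\ge\delta$ at each of its inner points. Put
\[
\kappa=q^L-1-L(q-1).
\]

\begin{theorem}\label{global}
Let $N\ge L$, $\beta$, $\lambda$ and $\delta$ depend on $n$, with $t=\log(N/\beta)\to\infty$, $t=o(n)$, $\lambda/t\to\gamma<\infty$ and $n\delta/t\to\zeta<\infty$. If
\begin{equation}\label{region}
\gamma(q-1)^2>1\qquad\text{and}\qquad2\sqrt\zeta>1+\sqrt{\gamma\kappa},
\end{equation}
then $\sup_{\mathcal Q(N,\delta)}\P(\hat U_\lambda\ne U^*)=o(\beta)$. If either inequality is strictly reversed, there is $\eps>0$ such that this supremum is at least $1-\exp(-\beta e^{\eps t})>\beta$ for all large $n$.
\end{theorem}

With the best weight, the threshold of $\hat U_\lambda$ is therefore
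\[
\zeta=\frac14\Bigl(1+\frac{\sqrt\kappa}{q-1}\Bigr)^2 .
\]
This equals $1$ for $L=2$, exceeds $1$ for $L\ge3$, and grows exponentially in $L$. Since $\mathcal Q(N,\delta)\subset\cP_0(N,q^L,\delta)$, the estimator $\wU$ needs only $\zeta>1$ for every $L$. All these statements are proved in Section~\ref{secproofs}.

\section{Computation of the estimator}\label{secalg}

The estimator can be computed exactly in $O(Nn^2\log n)$ operations, counting logarithms and square roots as single operations. The method sorts rows by prefixes and suffixes, as in \cite{Durbin}.

For each $u$ and each pair of rows, tabulate the nearest mismatch on each side of $u$. Two sweeps over the columns do this in time $O(Nn^2)$. Right halves, and reversed left halves, can then be compared lexicographically in constant time. The same tables serve for recombined rows.

Fix $u$. The partitions of the rows by their words on $I^-$ are nested, so at most $n$ left endpoints $r$ need to be considered. They are read from the mismatches between neighbours after sorting the reversed left halves. Likewise, at most $n$ right endpoints matter.

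For each such $r$, sort the rows by their class on $I^-$ and then by their right half. For every $s$, the classes on $r\!:\!s$ are runs in this order. As $s$ decreases, neighbouring runs merge at positions given by the mismatch table. Each of $Q(I)$, $k(I)$, $K$, $T$ and $F$ is a sum over classes, in the original or the recombined sample, and is updated in constant time at a merge. The values $Q(I^\pm)$ are obtained in the same way. Each pair $(u,r)$ thus costs $O(n\log n)$.

\section{Proofs}\label{secproofs}

For two laws write $\rho(P,R)=\sum_a\sqrt{P(a)R(a)}$ and $h^2(P,R)=1-\rho(P,R)$, so that $h$ is the Hellinger metric. Recall that $D(\nu\|\nu^\times)\le D(\nu\|R)$ for every product law $R$.

We use the classical inequalities of Hoeffding, Bernstein, Chernoff and Pinsker, and one further result. Agrawal \cite[Theorem~I.3]{Agrawal} proved that the empirical law of $n$ draws from a law $P$ with at most $S$ atoms satisfies $\E e^{\sigma nD(\wP\|P)}\le(1-\sigma)^{-(S-1)}$ for $0\le\sigma<1$. Consequently
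\begin{equation}\label{agr}
\P\bigl(nD(\wP\|P)\ge y\bigr)\le\eps^{-S}e^{-(1-\eps)y},\qquad 0<\eps\le1.
\end{equation}

\begin{lemma}\label{hell}
We have $\frac19h^2(P_I,P_I^\times)\le d(u,I)\le-2\log\rho(P_I,P_I^\times)$.
\end{lemma}

\begin{proof}
For $\nu$ proportional to $\sqrt{P_IP_I^\times}$ we have $D(\nu\|P_I)+D(\nu\|P_I^\times)=-2\log\rho(P_I,P_I^\times)$, which gives the upper bound. For any $\nu$, Jensen's inequality gives
\[
D(\nu\|P_I)+D(\nu\|\nu^\times)\ge-2\log\rho(P_I,\nu^\times)\ge2h^2(P_I,\nu^\times).
\]
The metric $h$ does not increase on taking marginals, and it is subadditive over products. Hence $h(\nu^\times,P_I^\times)\le2h(P_I,\nu^\times)$ and $h(P_I,P_I^\times)\le3h(P_I,\nu^\times)$. The lower bound follows.
\end{proof}

The link between hypergeometric probabilities and $G$ through Stirling's formula is classical; see for instance \cite{MK}. The purpose of the next lemma is to cancel the powers of $n$ that this link usually produces.

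\begin{lemma}\label{table}
Fix positive row totals $n_{i\cdot}$ and column totals $n_{\cdot j}$, each summing to $n$. Let $(n_{ij})$ be the table obtained by matching row and column labels uniformly at random. Put $\bar n_{ij}=n_{i\cdot}n_{\cdot j}/n$ and $G=\sum n_{ij}\log(n_{ij}/\bar n_{ij})$. For $k\ge2$ and $t\ge1$,
\[
\P\bigl(\text{exactly $k$ cells are nonzero and }G>\tau(k)\bigr)\le7\cdot300^{-k}e^{-t}.
\]
\end{lemma}

\begin{proof}
We may assume that there are at most $k$ rows and at most $k$ columns, and that row $1$ and column $1$ have the largest totals. Fix an integer $g\ge1$ and a table with $k$ nonzero cells and $g-1<G\le g$. Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, every cell satisfies
\begin{equation}\label{cell}
|\sqrt{n_{ij}}-\sqrt{\bar n_{ij}}|\le\sqrt g.
\end{equation}
Write $n_{ij}^+=\max\{n_{ij},1\}$. The bounds $\sqrt l\,(l/e)^l\le l!\le e\sqrt l\,(l/e)^l$, valid for $l\ge1$, show that the probability of the table is
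\[
\frac{\prod_in_{i\cdot}!\prod_jn_{\cdot j}!}{n!\prod_{i,j}n_{ij}!}
\le e^{2k-G}\Biggl(\frac{\prod_in_{i\cdot}\prod_jn_{\cdot j}}{n\prod_{i,j}n^+_{ij}}\Biggr)^{1/2}.
\]
As $n_{\cdot1}\ge n/k$, \eqref{cell} gives $n_{i\cdot}\le k\bar n_{i1}\le4kg\,n_{i1}^+$ for every $i$. Similarly $n_{\cdot j}\le4kg\,n_{1j}^+$ for $j\ge2$. Together with $n_{\cdot1}\le n$, this bounds the probability of the table by
\begin{equation}\label{onetable}
e^{1-g}(4e^2kg)^k\prod_{i,j\ge2}(n_{ij}^+)^{-1/2}.
\end{equation}

The table is determined by its cells with $i,j\ge2$. There are fewer than $k^2$ of these, and at most $k$ are nonzero. For a given cell, the sum of $l^{-1/2}$ over the positive values $l$ allowed by \eqref{cell} is at most $1+4\sqrt g\le5\sqrt g$. Indeed, the first term is at most $1$, and for the others we use $l^{-1/2}\le2(\sqrt l-\sqrt{l-1})$. The products in \eqref{onetable} therefore sum to at most
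\[
\bigl(1+5(k^2-1)\sqrt g\bigr)^k\le(5k^2\sqrt g)^k.
\]
Hence the tables under consideration have total probability at most $e^{1-g}(148k^3g^{3/2})^k$.

Let $\tau=\tau(k)$, so that $\tau\ge3k$. For $g\ge3k$ the last bound is decreasing in $g$, and the ratio of consecutive terms is at most $e^{-1/2}$. Its sum over the integers $g>\tau$ is thus at most $7e^{-\tau}(148k^3\tau^{3/2})^k$. With $z=k+t\ge3$ we have $\tau\le20z^2$ and $e^{-\tau}=e^{-t}z^{-20k}$. The sum is therefore at most
\[
7e^{-t}(148\cdot90\,z^{-14})^k\le7\cdot300^{-k}e^{-t}.\qedhere
\]
\end{proof}

From now on we extend the sample to an infinite i.i.d.\ sequence, so that $Y$ and $Y'$ are defined even when $M+2M'>n$. For fixed $u$ and $I$, the variables $Y(a)$ and $Y'(a)$, $a\in A^I$, are then independent and Poisson, with means $mP_I(a)$ and $mP_I^\times(a)$.

\begin{lemma}\label{null}
For any law $P$, each $u\in U^*$ is discarded with probability at most $e^{-t}$.
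\end{lemma}

\begin{proof}
Permute the right halves of the $n$ rows by an independent uniform permutation. This does not change the law of the sample. Condition on the sample before the permutation. The intervals $I^-$ induce nested partitions of the left halves, so at most $k$ distinct ones have at most $k$ classes. The same holds on the right. Every window with $k(I)=k$ thus gives one of at most $k^2$ random tables of the kind in Lemma~\ref{table}. Since $G=0$ when $k(I)=1$, the probability that (R1) holds in some window is at most
\[
7e^{-t}\sum_{k\ge2}k^2\,300^{-k}\le e^{-t}/2.
\]

Now fix a window, put $y=3t$, and condition on $Z$. The differences $Y(a)-Y'(a)$ are independent sums of $Z(a)$ fair signs. Hoeffding's inequality gives $\P(F>\sqrt{2Ky}\mid Z)\le e^{-y}$. For $Z(a)\ge1$ let $\xi=(Y(a)-Y'(a))/\sqrt{Z(a)}$, and let $g$ be an independent standard Gaussian variable. For $0\le\sigma<\frac12$,
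\[
\E e^{\sigma\xi^2}=\E e^{\sqrt{2\sigma}g\xi}\le\E e^{\sigma g^2}=(1-2\sigma)^{-1/2}.
\]
Thus $\log\E(e^{\sigma T}\mid Z)\le K\sigma^2/(1-2\sigma)$. As for chi-square variables \cite[Lemma~1]{LM}, the Chernoff bound gives $\P(T>2\sqrt{Ky}+2y\mid Z)\le e^{-y}$.

There are at most $N^2/4$ windows around $u$, and $N\le e^t$. So (R2) and (R3) contribute at most $N^2e^{-3t}/2\le e^{-t}/2$.
\end{proof}

\begin{lemma}\label{power}
There is a universal constant $C_1$ with the following property. Let $P,R$ be laws on a countable set, let $h=h(P,R)$, and suppose that $P(W^c)\le h^2/4$ for a set $W$ with $|W|\le S$. Let $Y(a),Y'(a)$ be independent Poisson variables with means $mP(a),mR(a)$, and define $Z,K,T,F$ as in \eqref{TF}. If $y\ge1$ and $mh^2\ge C_1\psi(m,S,y)$, then with probability at least $1-4e^{-y}$,
\[
T>2\sqrt{Ky}+2y\qquad\text{or}\qquad F>\sqrt{2Ky}.
\]
\end{lemma}

\begin{proof}
Put $p=mP$, $p'=mR$ and $v=p+p'$. Sums run over the points with $v>0$. Define
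\[
\Delta=\sum\frac{(p-p')^2}{v},\quad \mu=\sum\frac{(p-p')^2}{1+v},\quad V=\sum\min\{1,v\},\quad \eta=y+\sqrt{Vy}.
\]
Then $2mh^2\le\Delta\le2m$, $\sum_{W^c}p\le\Delta/8$ and $\E F=\sum(p'-p)e^{-v}$.

\emph{Step 1: one of $\mu$ and $\E F$ is much larger than $\eta$.}
Since $(1-e^{-v})/v\le2/(1+v)$ and $|p-p'|\le v$,
\[
\frac{(p-p')^2}{v}\le\frac{2(p-p')^2}{1+v}+(p'-p)e^{-v}+2(p-p')_+e^{-v}.
\]
By the Cauchy--Schwarz inequality, $\sum_W(p-p')_+e^{-v}\le\sqrt{S\mu}$. The same sum over $W^c$ is at most $\Delta/8$. Hence
\[
\tfrac34\Delta\le2\mu+\E F+2\sqrt{S\mu}.
\]
With $\Theta=\min\{\Delta,\Delta^2/S\}$, it follows that $\max\{\mu,\E F\}\ge\Theta/64$.

Next, $v\le3p+2(\sqrt p-\sqrt{p'})^2\le3p+2(p-p')^2/v$. Summing over $W^c$ shows that $V\le\min\{2m,S+3\Delta\}$. Put $\bar S=\min\{S,m\}$ and take $C_1\ge2$. The hypothesis gives $\Delta\ge C_1y$ and $\Delta^2\ge C_1^2S\sqrt{y\bar S}$.

If $\Delta\ge S$, then $V\le4\Delta$ and $\eta\le(C_1^{-1}+2C_1^{-1/2})\Theta$. If $\Delta<S$, then $V\le4\bar S$ and $y\le\Delta/2\le\bar S$, so $\eta\le3\sqrt{y\bar S}\le3\Theta/C_1^2$. For $C_1$ large enough, both cases give
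\begin{equation}\label{signal}
\max\{\mu,\E F\}\ge10^4\eta.
\end{equation}

\emph{Step 2: the thresholds.}
The variable $K$ is a sum of independent indicators with mean at most $V$, so $\E e^K\le e^{2V}$. Outside an event of probability $e^{-y}$ we thus have $K\le2V+y$, and then
\begin{equation}\label{thr}
\sqrt{2Ky}\le2\eta,\qquad2\sqrt{Ky}+2y\le4\eta,\qquad\sqrt{6Ky}\le4\eta.
\end{equation}

\emph{Step 3: the case $\E F\ge10^4\eta$.}
The variable $F$ is a sum of independent terms in $\{-1,0,1\}$ with total variance at most $V$. By Bernstein's inequality, $F\ge\E F-\sqrt{2Vy}-y>2\eta$ with probability at least $1-e^{-y}$. Together with \eqref{thr}, this proves the lemma in this case.

\emph{Step 4: the case $\mu\ge10^4\eta$.}
Let $\theta=(p-p')/v$ and $\hat\mu=\sum\theta^2(Z-1)_+$. Write each $Z(a)$ as a sum of $\lceil v\rceil$ independent Poisson variables with mean $v/\lceil v\rceil\le1$. Each of them is at least $2$ with probability at least $(v/\lceil v\rceil)^2/6$, and $(Z(a)-1)_+$ is at least the number of them that are. So $\hat\mu$ dominates a sum of independent $[0,1]$-valued variables with mean at least $\mu/6$. By the Chernoff bound,
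\[
\hat\mu\ge\mu/12\ge800\eta
\]
outside an event of probability $e^{-\mu/48}\le e^{-y}$.

Given $Z$, the difference $Y(a)-Y'(a)$ is a sum of $Z(a)$ independent signs with mean $\theta(a)$. Write $(Y-Y')/\sqrt Z=\theta\sqrt Z+\xi$. Conditionally on $Z$, the variables $\xi$ are independent and centred, and
\[
\E\xi^2=1-\theta^2,\qquad\E e^{\sigma\xi}\le e^{\sigma^2/2},\qquad\E\xi^4\le3.
\]
The last bound holds because a centred sign has variance at most $1$ and fourth moment $(1-\theta^2)(1+3\theta^2)\le\frac43$. Points with $Z=1$ contribute nothing to $T$, so
\[
T=\hat\mu+\sum_{Z\ge2}2\theta\sqrt Z\,\xi+\sum_{Z\ge2}(\xi^2-\E\xi^2).
\]
The first sum is sub-Gaussian with variance parameter $4\sum_{Z\ge2}\theta^2Z\le8\hat\mu$. It is therefore below $-4\sqrt{\hat\mu y}$ with conditional probability at most $e^{-y}$. For $\sigma\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{-\sigma(\xi^2-\E\xi^2)}\le e^{3\sigma^2/2}$. So the second sum is below $-\sqrt{6Ky}$ with conditional probability at most $e^{-y}$.

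Outside four events, each of probability at most $e^{-y}$, we obtain
\[
T\ge\hat\mu-4\sqrt{\hat\mu y}-4\eta\ge\hat\mu/2-4\eta>4\eta\ge2\sqrt{Ky}+2y.
\]
By \eqref{signal}, Steps 3 and 4 cover all cases.
\end{proof}

For the lower bounds, call $\sum\min\{\nu_0,\nu_1\}$ the \emph{overlap} of two laws. It is at least $\rho(\nu_0,\nu_1)^2/2$, and it does not decrease when the same Markov kernel is applied to both.

\begin{lemma}\label{pairs}
Let $\pi_0$ be a prior on product laws of two coordinates. Let $\pi_1$ be a prior on laws of two coordinates with at most $S$ atoms and $d\ge\delta$. If the resulting laws $\nu_0,\nu_1$ of an $n$-sample have overlap $\omega$, then $\mathcal R(n,N,S,\delta)\ge1-e^{-N\omega/6}$.
\end{lemma}

\begin{proof}
Group the columns into $\lfloor N/2\rfloor\ge N/3$ independent consecutive pairs, with a constant last column if $N$ is odd. Independently for each pair, draw a fair bit $b$ and then a law from $\pi_b$. The resulting law lies in $\cP_0(N,S,\delta)$, and $U^*$ determines all the bits. By independence, the best probability of guessing all the bits is
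\[
\Bigl(\tfrac12\sum\max\{\nu_0,\nu_1\}\Bigr)^{\lfloor N/2\rfloor}=(1-\omega/2)^{\lfloor N/2\rfloor}\le e^{-N\omega/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{null} and a union bound over $J$, it suffices to show that each $u\notin U^*$ is kept with probability at most $e^{-t}$. Let $I$ and $W$ be as in the definition of the class.

In case (a), Lemma~\ref{hell} gives $h^2(P_I,P_I^\times)\ge1-e^{-\delta/2}\ge\delta/3$. Hence $P_I(W^c)\le h^2/4$ and
\[
mh^2\ge n\delta/18\ge(C/54)\,\psi(m,S,3t).
\]
For $C\ge54C_1$, Lemma~\ref{power} applies with $y=3t$. Moreover, as $n\ge Ct$,
\[
\P(M+2M'>n)\le e^{-n/4}\,\E e^{(M+2M')/4}=e^{m(e^{1/4}+e^{1/2}-7/2)}\le e^{-n/12}\le e^{-3t}.
\]
So $u$ is kept with probability at most $5e^{-3t}$. This is at most $e^{-t}$, because $e^t\ge4$.

In case (b), put $\tau=\tau(S)<n\delta$. If $u$ is kept, then $nD(\wP_I\|\wP_I^\times)\le\tau(k(I))\le\tau$. Taking $\nu=\wP_I$ in the definition of $d(u,I)$ then forces $nD(\wP_I\|P_I)\ge n\delta>\tau$. Apply \eqref{agr} with $\eps=1/\tau$, and put $z=S+t\ge3$. The probability of this event is at most
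\[
\tau^Se^{1-\tau}\le e^{1-t}(20z^{-18})^S\le e^{-t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{strong}]
The first assertion follows from the Borel--Cantelli lemma. For a fixed law, Lemma~\ref{hell} gives $d(u,1\!:\!N)>0$ for every $u\notin U^*$. Hence $P\in\cP(N,S,\delta)$ for some fixed $\delta\le1$ and some finite $S$. In this situation, and in the last one of the statement, $\psi(n,S,t)=o(n)$, so (a) holds for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(a) Put $y=t/2$ and $\bar S=\min\{S,n\}$. By hypothesis,
\begin{equation}\label{small}
\delta\le2c_0\min\{1,\psi(n,S,y)/n\}.
\end{equation}
We construct priors as in Lemma~\ref{pairs} with $\omega\ge e^{-y}/4$. This is enough, since $Ne^{-y}=\sqrt{N\beta}\ge48\beta$ and $1-e^{-2\beta}>\beta$.

Suppose first that $\bar S\le240y$. Then $\min\{n,\psi(n,S,y)\}\le241y$, so $36n\delta\le y$ and $18\delta\le\frac12$ for small $c_0$. Under hypothesis $0$, let the pair be $(0,0)$. Under hypothesis $1$, let it be $(1,1)$ with probability $\eta=18\delta$, and $(0,0)$ otherwise. For the second law the two empty cells give $h^2(P,P^\times)\ge\eta(1-\eta)\ge9\delta$, so $d\ge\delta$ by Lemma~\ref{hell}. The overlap is $(1-\eta)^n\ge e^{-2n\eta}\ge e^{-y}$.

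Suppose now that $\bar S>240y$. We hide light cells among heavy ones, as in the lower bounds of \cite{DK,DGKPP}. For a small universal constant $\eps$, put
\[
j=\Bigl\lfloor\frac{S-2}{4}\Bigr\rfloor\in\Bigl[\frac S5,\frac S4\Bigr],\qquad w=\frac{\bar S}{4S},\qquad\alpha=\eps\,\frac{(y\bar S)^{1/4}}{S^{1/2}}\le\eps .
\]
Form a matrix of intensities with two columns by stacking the row $(n,n)$ and $j$ independent $2\times2$ units. A unit is \emph{heavy} with probability $w$, and then all its entries are $1$. Otherwise it is \emph{light}. Under hypothesis $0$, all the entries of a light unit are $\alpha$. Under hypothesis $1$, a light unit has entries $2\alpha$ on one of its two diagonals, chosen uniformly, and $0$ on the other.

Consider first independent Poisson counts with these intensities. For $z\in\{0,1,\dots\}^4$ write $|z|=\sum z_i$ and $z!=\prod z_i!$. The counts in a heavy unit have law $e^{-4}/z!$. The two laws of the counts in a light unit agree when $|z|\le1$, and differ by at most $(2\alpha)^{|z|}/z!$ otherwise. The squared Hellinger distance between the two laws of one unit is therefore at most
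\[
\frac{e^4}{8w}\sum_{|z|\ge2}\frac{(4\alpha^2)^{|z|}}{z!}=\frac{e^4}{8w}\sum_{l\ge2}\frac{(16\alpha^2)^l}{l!}=O\Bigl(\frac{\alpha^4}{w}\Bigr)=O\Bigl(\frac{\eps^4y}{j}\Bigr).
\]
Fix $\eps$ so that this is at most $y/(4j)\le\frac12$. The two laws of the whole table of counts then have $\rho\ge(1-y/(4j))^j\ge e^{-y/2}$, and hence overlap at least $e^{-y}/2$.

The number $H$ of heavy units exceeds $2jw$ with probability at most $e^{-jw/3}\le e^{-\bar S/60}$. Let $\pi_b$ be the law of the normalized intensity matrix under hypothesis $b$, conditioned on $H\le2jw$. Under $\pi_0$ this matrix is a product law. Under $\pi_1$ it is a law $P$ with at most $4j+2\le S$ atoms, and $P^\times$ is the normalized matrix of hypothesis $0$ with the same heavy units. There are at least $j/2$ light units, each with two empty cells, and the total intensity is at most $3n+4\alpha j$. Thus
\[
d\ge\frac{h^2(P,P^\times)}9\ge\frac{\alpha j}{18(3n+4\alpha j)}\ge\frac1{126}\min\Bigl\{1,\frac{\alpha j}n\Bigr\}.
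\]
Since $\alpha j\ge\eps\,\psi(n,S,y)/10$, \eqref{small} gives $d\ge\delta$ for small $c_0$.

Finally, list the Poisson points in random order and keep the first $n$, with an arbitrary output if there are fewer. Given the intensities and a total count of at least $n$, this is an i.i.d.\ sample from the normalized matrix. The total intensity is at least $2n$, so there are fewer than $n$ points with probability at most $e^{-n/4}$. Under hypothesis $b$, the law of the output is therefore within $2e^{-\bar S/60}$ of $\nu_b$ in total variation. It follows that
\[
\omega\ge e^{-y}/2-4e^{-4y}\ge e^{-y}/4 .
\]

(b) Let $P_\theta(a_1,a_2)=(1+\theta a_1a_2)/4$ on $\{-1,1\}^2$, for $0\le\theta\le\frac12$. Its dependence $d$ is continuous in $\theta$, because $D(\nu\|P_\theta)$ is continuous in $\theta$ uniformly in $\nu$. It vanishes at $\theta=0$ and is positive at $\theta=\frac12$. For small $c_0$ we can thus choose $\theta$ with $d=\delta$.

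By compactness the infimum defining $d$ is attained at some $\nu$. For small $c_0$, Pinsker's inequality shows that all the entries of $\nu$ and $\nu^\times$ are at least $\frac1{16}$. For $R\in\{P_\theta,\nu^\times\}$, the function $\log(\nu/R)$ then has, under $\nu$, mean at most $\delta$ and second moment at most $256\|\nu-R\|_1^2\le512\delta$. Let $\Lambda_0,\Lambda_1$ be the sums of these two functions over an $n$-sample from $\nu$. By Jensen's inequality, the overlap of the $n$-sample laws of $\nu^\times$ and $P_\theta$ is
\[
\E e^{-\max\{\Lambda_0,\Lambda_1\}}\ge e^{-\E\max\{\Lambda_0,\Lambda_1\}}\ge e^{-n\delta-2\sqrt{512n\delta}}\ge e^{-n\delta-46\sqrt{n\delta}} .
\]
Lemma~\ref{pairs} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
We use the following consequence of Taylor's formula. If a law $R$ has all its entries at least $p_*$, and the laws $\nu,\nu'$ are within $o(1)$ of $R$, then uniformly
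\begin{equation}\label{quad}
D(\nu\|\nu')=(\tfrac12+o(1))\|\nu-\nu'\|^2,\qquad\text{where }\|f\|^2=\sum_af(a)^2/R(a).
\end{equation}

\emph{Sufficiency.} Assume \eqref{region} and fix a small $\eps>0$. Suppose that $\hat U_\lambda$ omits $u\in U^*$. Let $I$ be its block around $u$, with $|I^-|=i$ and $|I^+|=j$. Adding $u$ cannot increase the criterion, and $P_I$ is a product law. Hence
\[
nD(\wP_I\|P_I)\ge G(u,I)\ge y_{ij}:=\lambda(q^i-1)(q^j-1).
\]
We have $q^{i+j}\le4y_{ij}/\lambda$ and $\lambda\to\infty$. For each fixed window, \eqref{agr} therefore bounds the probability of these inequalities by $e^{-(1-2\eps)y_{ij}}$, once $n$ is large, uniformly in $i,j$. As $y_{ij}\ge\lambda(q-1)^2(i+j-1)$, the sum over $i,j\ge1$ is at most $2e^{-(1-2\eps)\lambda(q-1)^2}=o(e^{-t})$. So $U^*\subset\hat U_\lambda$ with probability $1-o(\beta)$. By \eqref{agr} again, with probability $1-o(\beta)$ every true block satisfies $nD(\wP_I\|P_I)\le(1+\eps)t$.

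On these two events, suppose that $\hat U_\lambda$ contains an inner point $u$ of a true block $I$. Let $I_1,I_2,\dots$ be the pieces into which it cuts $I$. Merging them cannot increase the criterion, so
\[
nD(\wP_I\|\wP_I^\times)=G(u,I)\le Q(I)-\sum_lQ(I_l)\le\lambda\kappa .
\]
By Pinsker's inequality, \eqref{quad} applies with $R=P_I$. The choice $\nu=(P_I+\wP_I^\times)/2$ in the definition of $d$, followed by the triangle inequality, gives
\[
\sqrt{8\delta}\le(1+o(1))\|P_I-\wP_I^\times\|\le(1+o(1))\Bigl(\sqrt{2(1+\eps)t/n}+\sqrt{2\lambda\kappa/n}\Bigr).
\]
For small $\eps$ and large $n$ this contradicts the second inequality in \eqref{region}.

\emph{Necessity.} Let $\phi$ be a function on the alphabet with mean $0$ and variance $1$ under the uniform law. On words of length $l\in\{2,L\}$ define, for fixed $\sigma\ge0$,
\[
\Phi(a)=\prod_{i=1}^l\phi(a_i),\qquad R_\sigma(a)=q^{-l}\bigl(1+\sigma\sqrt{2t/n}\,\Phi(a)\bigr).
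\]
For large $n$ this is a law with entries at least $p_*$, and all its proper marginals are uniform. We use \eqref{quad} with $R$ uniform, so that $\|R_\sigma-R_{\sigma'}\|^2=2(\sigma-\sigma')^2t/n$.

For an interval $I$ of length $l$, let $\Gamma=Q(I)-\sum_{i\in I}Q(\{i\})$. This is $n$ times the divergence of $\wP_I$ from the product of its one-dimensional marginals. Under $R_{\sigma'}$, these two laws are within $O_{\P}(n^{-1/2})$ of $R_{\sigma'}$ and $R_0$ respectively. Hence $\Gamma/t\to\sigma'^2$ in probability. Also under $R_{\sigma'}$, the log-likelihood ratio of the sample against $R_\sigma$ has mean $(\sigma-\sigma')^2t+o(t)$ and variance $O(t)$. Chebyshev's inequality and a change of measure give, for every fixed $\eps'>0$,
\begin{equation}\label{md}
\P_{R_\sigma}\bigl(|\Gamma/t-\sigma'^2|<\eps'\bigr)\ge e^{-(\sigma-\sigma')^2t-o(t)} .
\end{equation}
Let $P$ consist of $\lfloor N/l\rfloor$ independent consecutive groups with law $R_\sigma$, followed by independent uniform columns.

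If $\gamma(q-1)^2<1$, take $l=2$, $\sigma=0$ and $\gamma(q-1)^2<\sigma'^2<1$. Then $U^*=J$ and $P\in\mathcal Q(N,\delta)$. If the event in \eqref{md} occurs in some group, with $\eps'$ small, merging its two columns strictly improves on $U^*$.

Otherwise $\gamma>0$ and $2\sqrt\zeta<1+\sqrt{\gamma\kappa}$. Take $l=L$, and choose $\sigma>2\sqrt\zeta$ and $0\le\sigma'<\sqrt{\gamma\kappa}$ with $|\sigma-\sigma'|<1$. To check that $P\in\mathcal Q(N,\delta)$, fix an inner point of a group. Consider any $\nu$ for which both divergences in the definition of $d$ are at most $\sigma^2t/n$. The mean of $\Phi$ under $\nu^\times$ is a product of two factors that are $O(\sqrt{t/n})$, while its mean under $R_\sigma$ is $\sigma\sqrt{2t/n}$. By the Cauchy--Schwarz inequality,
\[
\|R_\sigma-\nu^\times\|\ge(\sigma-o(1))\sqrt{2t/n}.
\]
One of $\|\nu-R_\sigma\|$ and $\|\nu-\nu^\times\|$ is at least half of this. So $d\ge(\sigma^2/4-o(1))t/n\ge\delta$ for large $n$, as required. If the event in \eqref{md} occurs in some group, with $\eps'$ small, then $\Gamma<\lambda\kappa$ there. Cutting that group into single columns strictly improves on $U^*$.

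In both cases the groups are independent, and \eqref{md} is at least $e^{-(1-2\eps)t}$ for some $\eps>0$ and all large $n$. The error probability is then at least
\[
1-\exp\bigl(-\lfloor N/l\rfloor e^{-(1-2\eps)t}\bigr)\ge1-\exp(-\beta e^{\eps t})\ge1-e^{-2\beta}>\beta.\qedhere
\]
\end{proof}

\section{Examples}\label{secex}

Cutting a block of length $L$ into single columns lowers the log-likelihood by at most $nL\log q$ and lowers the penalty of $\hat U_\lambda$ by $\lambda(q^L-1-L(q-1))$. With $\lambda=c\log n$, that estimator therefore never returns a block longer than $(1+o(1))\log_qn$. The following examples show that $\wU$ has no such limit.

Suppose that $\vec X$ is a Markov chain along the positions, as in the simulations of \cite{CL}. A point belongs to $U^*$ exactly when its two neighbouring coordinates are independent. Windows of length two then give $S=q^2$. If $\delta$ is the smallest nonzero dependence between neighbours, then for fixed $q$ and $\beta$ it suffices to have $n\delta\ge\log N+O(\log\log N)$, whatever the lengths of the blocks.

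Suppose next that each true block has at most $S$ words. The whole block is an admissible window, so its length again plays no role. For instance, blocks that repeat one fair bit have $S=2$, and $O(\log N)$ rows suffice.

Finally, let each block be uniform on the binary words of length $L$ with even sum. No proper subset of its columns shows any dependence. The whole block has $S=2^{L-1}$ and $d\ge(1-2^{-1/2})/9$ at each inner point. By Corollary~\ref{strong}, $\wU$ is strongly consistent when $N$ is polynomial in $n$ and $L\le(\frac32-\eps)\log_2n$. At the upper end of this range, most words of a block never appear in the sample.

\begin{thebibliography}{99}

\bibitem{Agrawal} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020. arXiv:1904.02291.

\bibitem{CL} B. M. de Castro and F. Leonardi. A model selection approach for multiple sequence segmentation and dimensionality reduction. arXiv:1501.01756, 2015.

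\bibitem{CLCHL} B. M. Castro, R. B. Lemes, J. Cesar, T. H\"unemeier and F. Leonardi. A model selection approach for multiple sequence segmentation and dimensionality reduction. \emph{J. Multivariate Anal.} 167:319--330, 2018.

\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.

\bibitem{DKW} C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? \emph{SODA}, 2018. arXiv:1708.00002.

\bibitem{DG} E. Devijver and M. Gallopin. Block-diagonal covariance selection for high-dimensional Gaussian graphical models. \emph{J. Amer. Statist. Assoc.} 113, 2018. arXiv:1511.04033.

\bibitem{DGKPP} I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. \emph{STOC}, 2021. arXiv:2009.06540.

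\bibitem{DK} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016. arXiv:1601.05557.

\bibitem{Durbin} R. Durbin. Efficient haplotype matching and storage using the positional Burrows--Wheeler transform (PBWT). \emph{Bioinformatics} 30:1266--1272, 2014.

\bibitem{Good} I. J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40:237--264, 1953.

\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28:1302--1338, 2000.

\bibitem{LLRSS} F. Leonardi, M. Lopez-Rosenfeld, D. Rodriguez, M. T. F. Severino and M. Sued. Independent block identification in multivariate time series. \emph{J. Time Series Anal.} 42, 2021.

\bibitem{MK} T. Mori and T. Kawamura. Logarithmic asymptotic relations between $p$-values and mutual information. arXiv:2308.14735.

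\bibitem{QC} \emph{Quantum and classical independence testing in Hellinger distance and mutual information}. Preprint, arXiv:2612.33670, 2026.

\bibitem{SST} J. Seyfried, S. Sen and M. Tomamichel. Testing (conditional) mutual information. \emph{COLT}, 2025. arXiv:2506.03894.

\end{thebibliography}

\end{document}
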